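\documentclass[tbtags]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\Po{\mathrm{Po}}
\newcommand\B{\mathcal{B}}
\newcommand\T{\mathcal{T}}
\newcommand\eps{\varepsilon}
\newcommand\GN{G_{\mathbb{Z}^2_N,p_d}}

\begin{document}
\title[The phase transition of non-monotone bootstrap percolation]{The phase transition of non-monotone bootstrap percolation on a random graph coupled with a lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the process in which a vertex is active at the next step exactly when at least $k\ge3$ vertices of its closed neighborhood are active. The graph is either the torus with random long edges of Janson, Kozma, Ruszink\'o and Sokolov, or the Erd\H os--R\'enyi graph. Suppose that the mean number $\lambda$ of random edges at a vertex tends to infinity, not too fast. We prove that there is a sharp threshold at initial density $a_k\lambda^{-k/(k-1)}$. Below it, the density stays $O(\lambda^{-k/(k-1)})$ for ever; above it, the density eventually stays close to $1$. The constant $a_k$ is characterized by an explicit random tree. It lies strictly between the constant for monotone bootstrap percolation and the mean-field constant.

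We also disprove the conjecture of these authors that, for $k=3$ and fixed $\lambda$, the process has a limiting density. For $\lambda=0$ and for all $\lambda$ outside a discrete set, and for all sufficiently small initial densities, the limits along even and odd times are different.
\end{abstract}

\maketitle

\section{Introduction}

In bootstrap percolation, which goes back to Chalupa, Leath and Reich \cite{CLR}, some vertices of a graph are activated at random. After that, any vertex with at least $k$ active neighbors is activated, and no vertex is ever deactivated. Janson, \L uczak, Turova and Vallier \cite{JLTV} analyzed this process on the random graph $G_{n,q}$. They showed that for $n^{-1}\ll q\ll n^{-1/k}$ and $\lambda=nq$ the critical initial density is asymptotic to
\begin{equation}\label{mono}
\Bigl(1-\frac1k\Bigr)\bigl((k-1)!\bigr)^{1/(k-1)}\lambda^{-k/(k-1)}.
\end{equation}
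Turova and Vallier \cite{TV} studied the effect of adding the edges of a cycle.

Less is known when a vertex needs continued support in order to stay active. Thresholds for such non-monotone processes on grids were found by Schonmann \cite{Sch}, Coker and Gunderson \cite{CG}, and Zehmakan \cite{Z}. For majority rules, Kanoria and Montanari \cite{KM} described a bounded number of steps on regular trees by the dynamic cavity method. Benjamini, Chan, O'Donnell, Tamuz and Tan \cite{BCOTT} used the energy function of Goles and Olivos \cite{GO} to show that on sparse random graphs the dynamics almost settles in bounded time. What the remaining few changes lead to is a separate question, and it is the main difficulty in the present paper.

Motivated by neural tissue, Janson, Kozma, Ruszink\'o and Sokolov \cite{JKRS} introduced the following model. The graph $\GN$ has the vertices and edges of the torus $\mathbb Z_N^2$; these edges are called \emph{short}. In addition, two vertices at distance $d\ge2$ are joined by a \emph{long} edge with probability $p_d=c/(Nd)$, independently for all pairs. The mean number of long edges at a vertex is asymptotic to $\lambda=4c\ln2$. Each vertex belongs to $A(0)$ independently with probability $p$, and
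\begin{equation}\label{rule}
A(t+1)=\{v:\ |N[v]\cap A(t)|\ge k\},
\end{equation}
where $N[v]$ consists of $v$ and its neighbors. The density is $\hat\rho_t=|A(t)|/n$, where $n$ is the number of vertices. In \cite{JKRS} a phase transition is proved for the mean-field approximation, in which neighbors are resampled at each step. Simulations there suggest that the mean-field critical value is close to the true one. It is also conjectured that for $k=3$ the density has a limit.

We prove the phase transition for the process itself. Let $k\ge3$ be fixed and let $n\to\infty$ in one of the following settings.
\begin{itemize}
\item[(T)] $G=\GN$, with $n=N^2$, $\lambda\to\infty$ and $\lambda=O(\sqrt N)$.
\item[(R)] $G=G_{n,q}$, with $\lambda=nq\to\infty$ and $q=O(n^{-1/k}/\ln n)$. Here all edges are called long.
\end{itemize}
Since $\lambda$ may grow arbitrarily slowly, this covers the case where first $n\to\infty$ and then $\lambda\to\infty$. Theorem~\ref{main} shows that there is a sharp threshold at
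\[
p=a_k\lambda^{-k/(k-1)},
\]
with the same constant in both settings. To our knowledge, no sharp threshold was known for \eqref{rule} in either of them. The mean-field prediction for the constant is $\alpha_k=(k!)^{1/(k-1)}$. Theorem~\ref{const} shows that it is wrong:
\[
\bigl((k-1)!\bigr)^{1/(k-1)}\le a_k<\alpha_k .
\]
For $k=3$ we obtain $1.95\le a_3\le2.3$, while \eqref{mono} gives $0.94\ldots$ and $\alpha_3=2.44\ldots$. The discrepancy comes from an echo. A vertex that helped to activate $k$ of its neighbors is reactivated by them, and near the threshold this has probability bounded away from zero however large $\lambda$ is.

Finally, Theorem~\ref{osc} disproves Conjecture~1 of \cite{JKRS}. For $k=3$, fixed $\lambda$ outside a discrete set, and small $p$, the density on $\GN$ oscillates for ever with an amplitude that does not vanish as $N\to\infty$.

The hard part of Theorem~\ref{main} is to rule out a late explosion. It is not enough that few vertices are still changing: for the monotone process, $G_{n,q}$ has contagious sets whose density is smaller than \eqref{mono} by a factor of order $\ln\lambda$ \cite{FKR}. We compare three graphs $G^-\subseteq G\subseteq G^+$ with slightly different $\lambda$. The extra edges of $G^+$ allow us to set off, in bounded time, almost all large avalanches that are latent in $G$. The missing edges of $G^-$ then prevent the remaining small avalanches from combining. Paying for local modifications by a small change of parameter is an idea familiar from Aizenman and Grimmett \cite{AG}.

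Section~\ref{s2} contains the properties of the graph that we need, and Section~\ref{s3} describes a bounded number of steps. The phase transition is proved in Section~\ref{s4} and compared with the mean-field one in Section~\ref{s5}. Section~\ref{s6} and the Appendix treat the oscillation.

We write \emph{whp} for ``with probability $1-o(1)$'' and $e(X)$ for the number of edges inside $X$. The letter $C$ denotes constants that may change from line to line.

\section{Properties of the random graph}\label{s2}

\subsection{Edge probabilities}
In Sections \ref{s2}--\ref{s5} we are in setting (T) or (R), and
\[
\omega=\lambda^{-1/(k-1)},\qquad m=n\omega^k=n\omega/\lambda,\qquad p=a\omega^k,
\]
where $a>0$ is fixed. Let $V$ be the vertex set, let $q_{uv}$ be the probability of a long edge $uv$, and let $q_*=\max q_{uv}$. Uniformly in $v$,
\begin{gather}
\sum_uq_{uv}\sim\lambda,\qquad q_*\ln n=o(\omega),\label{G1}\\
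\sum_uq_{uv}\mathbf 1\{q_{uv}>M\lambda/n\}\le\lambda/M\qquad(M\ge1).\label{G2}
\end{gather}
In particular $\ln n=o(m)$. Moreover, for each $\delta>0$ there is a set $V_\delta$ of bounded size such that, for large $n$,
\begin{equation}\label{G3}
\min_{v'\in V_\delta}\sum_u|q_{uv}-q_{uv'}|\le\delta\lambda\qquad\text{for all }v.
\end{equation}
These facts are immediate in (R). In (T) they follow by summing over distances, since at most $4d$ vertices are at distance $d$ from $v$; for \eqref{G3} take a grid of mesh a small multiple of $N$. In both settings, every pair is an edge with probability at least $\lambda/(3n)$.

\begin{lemma}\label{expand}
For every $\delta\in(0,1/2)$ there is $\lambda_0$ such that for $\lambda\ge\lambda_0$, whp, $\hat\rho_t\ge\delta$ implies $\hat\rho_{t+1}\ge1-\delta$, for all $t$ and all initial sets.
\end{lemma}

\begin{proof}
Otherwise there are sets $X,X'$ of size at least $\delta n$ such that at most $kn$ of the pairs $\{x,x'\}$, $x\in X$, $x'\in X'$, are edges. The expected number of such edges is at least $\delta^2\lambda n/9$. Apply Chernoff's bound and sum over the at most $4^n$ choices of $X,X'$.
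\end{proof}

\subsection{Explored sets}
For $X\subseteq V$ put
\[
\mu_v(X)=\omega^{-1}\sum_{u\in X}q_{uv},\qquad\Phi(X)=\max_v\mu_v(X).
\]
We call $\Phi(X)$ the \emph{potential} of $X$. The average of $\mu_v(X)$ over $v$ is asymptotic to $|X|/m$.

In a \emph{$K$-exploration} we explore vertices one at a time, starting with those of $A(0)$. Each later vertex must have at least $k$ explored neighbors. Exploring a vertex reveals all its long edges. Our choices may depend on $A(0)$, on the revealed edges, and on auxiliary randomness independent of $(G,A(0))$. We may stop at any time, and we must stop before the potential of the explored set exceeds $K$. Let $R$ be the final explored set, so that $|R|\le2Km$.

The \emph{score} of $v$ is $k\mathbf 1\{v\in A(0)\}$ plus the number of long edges from $v$ to vertices explored before $v$ (to all of $R$, if $v\notin R$). A vertex of $R$ is \emph{exceptional} if it has a short edge to $R$ or has score greater than $k$. The other vertices of $R$ form the set $R^\circ$. A vertex of $R^\circ$ has no earlier neighbor if it is in $A(0)$, and exactly $k$ otherwise. Finally, let $U(X)$ be the set of vertices outside $X$ with at least $k-1$ long edges to $X$.

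\begin{lemma}\label{expl}
There are constants $C,\gamma_0>0$, depending only on $k,a,K$, such that every $K$-exploration has the following properties.
\begin{itemize}
\item[(a)] Given at most $n^2$ deterministic weight functions $w:V\to[0,q_*]$, whp each satisfies $w(R)\le C\omega^kw(V)+o(\omega)$. Also, whp,
\[
\Phi(X)\le C\sqrt{|X|/m}+o(1)\qquad\text{for all }X\subseteq R.
\]
\item[(b)] The expected number of exceptional vertices, and of edges of $G[R]$ meeting them, is $o(m)$. The expected number of cycles of any fixed length in $G[R^\circ]$ is $o(m)$. With degrees taken in $G[R^\circ]$, we have $\E\sum_{v\in R^\circ}3^{\deg v}\le Cm$.
\item[(c)] For fixed $\gamma\le\gamma_0$, whp every $X\subseteq R^\circ$ with $|X|\le\gamma m$ satisfies
\[
e(X)\le\Bigl(1+\frac{C}{\ln(1/\gamma)}\Bigr)|X|+o(m).
\]
\item[(d)] Whp, uniformly in $X\subseteq R$ and $u\in V$,
\[
\sum_{v\in U(X)}q_{uv}=\frac1\lambda\sum_vq_{uv}\frac{\mu_v(X)^{k-1}}{(k-1)!}+o(1).
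\]
\end{itemize}
\end{lemma}

By (b), whp all sets of $o(m)$ vertices of $R$ have total degree $o(m)$ in $G[R]$. We use this without further comment.

\begin{proof}
For $W\subseteq V$, a set $F$ of pairs inside $W$, and $h\ge0$, we claim that
\begin{equation}\label{star}
\PP(F\text{ consists of long edges, and }W\text{ has total score}\ge h)\le C^{|W|}\omega^h\prod_{uv\in F}\frac{q_{uv}}\omega .
\end{equation}
Condition on $A(0)$ and on the presence of $F$. The edges of $F$ contribute at most $|F|$ to the score of $W$. Let $h'$ be the contribution of the other edges. Exploring $u$ multiplies the current value of $\omega^{-h'}$ by a factor whose conditional mean is at most $\exp(\sum_{v\in W}q_{uv}/\omega)$. The product of these bounds over $u\in R$ is at most $e^{K|W|}$. Hence the conditional mean of $\omega^{-h'}$ is at most $e^{K|W|}$. Also $\E\,\omega^{-k|A(0)\cap W|}\le(1+a)^{|W|}$. Markov's inequality gives \eqref{star}.

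Call the components of $R$ with respect to short edges \emph{pieces}. The first explored vertex of a piece $P$ has score at least $k$. If $|P|\ge2$, the second has positive score. A vertex of score zero has at least three earlier neighbors in $P$, and $P$ has at most $2|P|$ short edges, so at least $|P|/3$ vertices have positive score. Thus a piece consisting of exceptional vertices has score at least
\[
k+\max(1,|P|/3-1)\ge k+|P|/6.
\]
Every other piece is a single vertex of score $k$. Each vertex lies in at most $C^j$ sets of size $j$ that are connected by short edges.

(a) Put $w'=w/q_*$. Expand the product of $1+(e^{w'(P)}-1)$ over all pieces, and use \eqref{star} with $F=\emptyset$. Summing over sets $P$ connected by short edges, we get
\[
\E e^{w'(R)}\le\exp\Bigl(\sum_PC^{|P|}\omega^{k+(|P|-1)/6}w'(P)\Bigr)\le\exp\bigl(C\omega^kw'(V)\bigr).
\]
So $w(R)\le C\omega^kw(V)+3q_*\ln n$ with probability at least $1-n^{-3}$, which proves the first assertion. Applying it to the weights in \eqref{G2}, for all $v$ and all integers $M\le n$, gives $\Phi(X)\le M|X|/m+C/M+o(1)$. Take $M=\lceil(m/|X|)^{1/2}\rceil$.

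(b) By \eqref{star}, the expected sum of $|P|^2$ over exceptional pieces is $O(m\omega^{1/6})$. The expected number of long edges from an exceptional piece to another piece is $O(n\lambda\omega^{2k-1+1/6})=O(m\omega^{1/6})$. The expected number of $\ell$-cycles in $G[R^\circ]$ is $O(n\lambda^{\ell-1}q_*\omega^{(k-1)\ell})=O(mq_*/\omega)$. Counting stars gives $\E\sum_{v\in R^\circ}\binom{\deg v}{j}\le mC^{j+1}/j!$. Multiply this by $2^j$ and sum over $j$.

(c) Fix $\delta>0$, and then $\ell$ so large that $(e\ell)^{1/\ell}<e^{\delta/6}$. By (b), deleting $o(m)$ edges destroys all cycles shorter than $\ell$. Suppose that afterwards some $X$ with $|X|\le\gamma m$ spans at least $(1+\eta)|X|+\delta m$ edges. We may discard its tree components. Then $X$ has $x$ vertices and $r\le m/\ell$ components, and it contains a spanning forest and $g=\lceil\eta x+\delta m\rceil$ further edges. By (a) we may assume $\Phi(X)\le\gamma^{1/3}$.

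Use \eqref{star} with $h=kx$. There are at most $4^x$ shapes of rooted forests. Each root contributes a factor $n\omega^k=m$, and each other vertex contributes $O(\lambda\omega^{k-1})=O(1)$. So the expected number of these structures is at most
\[
C^x\,\frac{m^r}{r!}\,\frac{(x\gamma^{1/3})^g}{g!}\le(eC)^x(e\ell)^{m/\ell}\gamma^{g/3}.
\]
For $\eta=3\ln(eC)/\ln(1/\gamma)$ and $\gamma<1/e$ this is at most $e^{-\delta m/6}$. Sum over $x$ and $r$, and recall that $\delta$ was arbitrary.

(d) Fix $M$. For a deterministic $X$ with $\Phi(X)\le K$, the events $v\in U(X)$, $v\notin X$, are independent. They have probabilities $\lambda^{-1}(\mu_v(X)^{k-1}/(k-1)!+o(1))$. Restrict both sums to those $v$ with $q_{uv}\le M\lambda/n$. By Bernstein's inequality, an error of any fixed size then has probability at most $e^{-c'n/\lambda}=e^{-c'm/\omega}$ for some $c'>0$. There are only $e^{O(m\ln(1/\omega))}$ pairs $(X,u)$.

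The remaining $v$ contribute $O(1/M)$ to the right side, by \eqref{G2}. On the left side, those in $R$ contribute at most $K\omega$, and the others have score at least $k-1$. By \eqref{star}, the vertices of a given set $W$ all have score at least $k-1$ with probability at most $(C/\lambda)^{|W|}$. The exponential moment argument in (a) therefore bounds their contribution by $C/M+o(1)$, whp for all $u$. Let $M\to\infty$.
\end{proof}

It is useful to separate even and odd times. The graph $\tilde G$ has \emph{nodes} $(v,i)\in V\times\{0,1\}$, and $(u,0)$ is adjacent to $(v,1)$ when $u\in N[v]$. Put $\tilde A(t)=A(t)\times\{t\bmod2\}$. Then $\tilde A(t+1)$ consists of the nodes with at least $k$ neighbors in $\tilde A(t)$. A list of distinct nodes is \emph{legal} if it begins with $\tilde A(0)$ and every later node has $k$ earlier neighbors. To explore along a legal list means to explore its vertices in order of first appearance. A vertex is \emph{doubled} if both its nodes are listed.

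\begin{lemma}\label{double}
In a $K$-exploration along a legal list, whp only $o(m)$ vertices are doubled.
\end{lemma}

\begin{proof}
Consider an initial segment of the list, with vertex set $R'$ and doubled set $\Delta$. It spans at least $k(|R'\setminus A(0)|+|\Delta|)$ and at most $e(R')+e(\Delta)+|\Delta|$ edges of $\tilde G$. By Lemma~\ref{expl}(b), $e(R')\le k|R'\setminus A(0)|+o(m)$. Hence $e(\Delta)\ge2|\Delta|-o(m)$. By (b) and (c), there is a fixed $\gamma>0$ such that $e(\Delta)\le\frac32|\Delta|+o(m)$ whenever $|\Delta|\le\gamma m$. So $|\Delta|$ is either $o(m)$ or greater than $\gamma m$, uniformly over segments. Since it starts at $0$ and grows by steps of at most $1$, the first alternative always holds.
\end{proof}

\section{The activation process in bounded time}\label{s3}

\subsection{The limiting tree}
Put $y_{-1}=0$, and for $i\ge0$ let
\[
y_i=a+y_{i-1}^k/k!,\qquad b_i=y_i-y_{i-1}.
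\]
Fix an integer $T$. We define random rooted trees $\T_0,\dots,\T_T$ whose vertices have types in $\{0,\dots,T\}$. The root of $\T_i$ has type $i$.
\begin{itemize}
\item A vertex of type $0$ has no parents. A vertex of type $j\ge1$ has $k$ \emph{parents}. Their types are $(i_1,\dots,i_k)$, subject to $\max(i_1,\dots,i_k)=j-1$, with probability $b_{i_1}\cdots b_{i_k}/(k!\,b_j)$.
\item A vertex of type $i<T$ has, for each $(i_2,\dots,i_k)\in\{0,\dots,T-1\}^{k-1}$, a Poisson number of \emph{children} with mean $b_{i_2}\cdots b_{i_k}/(k-1)!$. Such a child has type $1+\max(i,i_2,\dots,i_k)$, and its other parents have types $i_2,\dots,i_k$.
\end{itemize}
Both rules are applied to the root and to every vertex introduced as a parent; the children so created are additional to the one already present. Only the second rule is applied to a vertex introduced as a child. All choices are independent, all introduced vertices are new, and edges join parents to children.

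Run \eqref{rule} on these trees, starting from the vertices of type $0$. For $t\le T$ define
\begin{equation}\label{zt}
z_t(a)=\sum_{i=0}^Tb_i\,\PP(\text{the root of }\T_i\text{ is active at time }t).
\end{equation}
A vertex of type $j$ is inactive before time $j$, so this does not depend on $T\ge t$. Our critical constant is
\begin{equation}\label{ak}
a_k=\sup\{a>0:\ \sup\nolimits_tz_t(a)<\infty\}.
\end{equation}
Theorem~\ref{const} shows that $0<a_k<\infty$; its proof does not use Section~\ref{s4}.

\subsection{A law of large numbers}
Let $\B_0=A(0)$, and let $\B_{i+1}$ consist of the vertices outside $\B_{\le i}=\B_0\cup\dots\cup\B_i$ that have at least $k$ neighbors in $\B_{\le i}$. These are the generations of the monotone process, and $A(t)\subseteq\B_{\le t}$.

A set $X\subseteq\B_{\le T}$ is given by a \emph{local rule} if membership of $u$ depends only on the ball of some fixed radius around $u$ in $G[\B_{\le T}]$. The vertices of the ball are labelled by their generations and by auxiliary i.i.d.\ variables. We say that $X$ has \emph{mass} $x$ if $\max_v|\mu_v(X)-x|\to0$ in probability. This implies $|X|/m\to x$. The mass of a set of nodes is the sum of the masses of its two parity classes.

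\begin{lemma}\label{LLN}
A set given by a local rule has mass
\[
\sum_{i\le T}b_i\,\PP(\text{the root of }\T_i\text{ satisfies the rule}).
\]
In particular, $A(t)$ has mass $z_t(a)$.
\end{lemma}

\begin{proof}
We first show that $\B_i$ has mass $b_i$. For $i=0$, use Bernstein's inequality, \eqref{G1}, and a union bound over $v$. For the induction step, condition on $\B_0,\dots,\B_i$. All we know about a remaining vertex is that it has fewer than $k$ neighbors in $\B_{\le i-1}$. So the remaining vertices with no short edge to $\B_{\le i}$ join $\B_{i+1}$ independently, each with probability
\[
\omega^k\bigl((y_i^k-y_{i-1}^k)/k!+o(1)\bigr)=(b_{i+1}+o(1))\omega^k.
\]
These are all but $o(n)$ of the vertices. By \eqref{G2} and Bernstein's inequality, those that join form a set of mass $b_{i+1}$.

Explore the generations in order, with $K=y_T+1$. Any other explored vertex of $\B_{i+1}$ is exceptional. By Lemma~\ref{expl}(a),(b), such vertices add $o(1)$ to the potential. So whp the bound $K$ is not reached, and $\B_{i+1}$ has mass $b_{i+1}$.

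Now condition on all the generations. Delete the vertices with a short edge to $\B_{\le T}$, and the edges inside generations. By Lemma~\ref{expl}(a),(b), this affects the balls only of a set of potential $o(1)$. Each remaining vertex chooses its neighbors in earlier generations independently of the others. A vertex $v\in\B_j$ chooses exactly $k$ with probability $1-o(1)$. It chooses a given $k$-set $\{u_1,\dots,u_k\}\subseteq\B_{\le j-1}$ meeting $\B_{j-1}$ with probability
\[
(1+o(1))\,b_j^{-1}\prod_{r=1}^k(q_{u_rv}/\omega).
\]
Summing over the $u_r$ gives the first rule for the tree. Summing over $v\in\B_j$ and $u_2,\dots,u_k$, and using $\mu_{u_1}(\B_j)\to b_j$, gives the means in the second rule. The mean number of children of $u_1$ with more than $k$ parents is $O(\omega)$. Each individual choice has probability $O(q_*/\omega)=o(1)$. Hence the numbers of children are asymptotically independent and Poisson, and a breadth-first search of fixed depth whp meets no vertex twice.

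Fix $v$, and choose two roots independently from $\B_i$ and $\B_{i'}$ with probabilities proportional to $q_{uv}$. We have shown that their balls converge to those of independent copies of $\T_i$ and $\T_{i'}$. Chebyshev's inequality gives the convergence of $\mu_v(X)$. Finally, Lemma~\ref{expl}(a) with the weights $|q_{uv}-q_{uv'}|$ from \eqref{G3} makes the convergence uniform in $v$.
\end{proof}

Write $\alpha=\alpha_k=(k!)^{1/(k-1)}$, and let $\phi_t$ be the mass of $A(t+1)\triangle A(t-1)$.

\begin{lemma}\label{energy}
The function $z_t(a)$ is non-decreasing in $a$, and
\begin{equation}\label{MFineq}
z_{t+1}\ge z_t^k/k!.
\end{equation}
If $a<a_k$, then $z_t\le\alpha$ for all $t$, and $\sum_{t\ge1}\phi_t\le14k\alpha$.
\end{lemma}

\begin{proof}
Monotonicity follows from Lemma~\ref{LLN}, since \eqref{rule} is increasing in the initial set. Let $\nu=\sum_{i<T}b_i\,\mathrm{Law}(\T_i)$. By construction, under the measure $\sum_{j\ge1}b_j\,\mathrm{Law}(\T_j)$,
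\begin{equation}\label{branch}
\text{the $k$ branches at the parents of the root have joint measure }\nu^{\otimes k}/k!.
\end{equation}
If each parent is active at time $t$ for the process on its own branch, then the root is active at time $t+1$. This gives \eqref{MFineq}. In particular, if some $z_t$ exceeds $\alpha$, the sequence grows doubly exponentially.

For the last assertion we use the Goles--Olivos energy \cite{GO},
\[
E_t=(k-\tfrac12)\bigl(|A(t)|+|A(t+1)|\bigr)-\sum_{v\in A(t+1)}|N[v]\cap A(t)|.
\]
By symmetry of adjacency and \eqref{rule},
\begin{align}
E_t-E_{t-1}&=\sum_v\bigl(\mathbf 1_{A(t+1)}(v)-\mathbf 1_{A(t-1)}(v)\bigr)\bigl(k-\tfrac12-|N[v]\cap A(t)|\bigr)\notag\\
&\le-\tfrac12|A(t+1)\triangle A(t-1)|.\label{GO}
\end{align}
Whp $E_0\le2k\alpha m$. By Lemma~\ref{expl}(b), whp $e(X)\le k|X|+o(m)$ for all $X\subseteq\B_{\le t+1}$. So for fixed $t$, whp $E_t\ge-2(2k+1)\alpha m-o(m)$. Sum \eqref{GO} over time.
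\end{proof}

\section{The phase transition}\label{s4}

\begin{theorem}\label{main}
Let $k\ge3$ and $a>0$ be fixed, let $G$ be as in {\rm(T)} or {\rm(R)}, and let $p=a\lambda^{-k/(k-1)}$. Define $a_k$ by \eqref{ak}.
\begin{itemize}
\item[(i)] If $a<a_k$, then whp $\hat\rho_t\le\alpha_k\lambda^{-k/(k-1)}$ for all $t\ge0$, and only $O(n\lambda^{-k/(k-1)})$ vertices are ever active.
\item[(ii)] If $a>a_k$, then whp $\liminf_{t\to\infty}\hat\rho_t\ge1-o(1)$.
\end{itemize}
\end{theorem}

\subsection{The supercritical case}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
There is $\delta=\delta(k)\in(0,1/8)$ such that a given vertex has $k$ neighbors in a given set $Y$ not containing it with probability at least $8\delta\min(1,\lambda|Y|/n)^k$, provided $|Y|\ge k$.

By \eqref{MFineq}, $z_t$ grows faster than linearly. So for some fixed $t$, whp there is a set $Y_0$ of $\lceil m/\delta\rceil$ vertices that are active for the first time at time $t$. We can find $Y_0$ by revealing only the edges at vertices that were active earlier.

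Suppose that we have found $Y_j\subseteq A(t+j)$ with $|Y_j|=2^j|Y_0|\le\delta n$. At least $n/2$ vertices lie outside $A(0)\cup\dots\cup A(t)\cup Y_1\cup\dots\cup Y_j$, and their edges to $Y_j$ are unrevealed. The expected number of them with $k$ neighbors in $Y_j$ is at least
\[
4\delta\min\bigl(n,\ |Y_j|(|Y_j|/m)^{k-1}\bigr)\ge4|Y_j|.
\]
With probability at least $1-e^{-|Y_j|/2}$ we can choose $2|Y_j|$ of them as $Y_{j+1}$. The failure probabilities sum to $o(1)$, so whp the density exceeds $\delta$ at some time. Apply Lemma~\ref{expand}.
\end{proof}

\subsection{A barrier}\label{sbar}
For part (i), denote the given graph and its parameters by $G^-,\lambda^-,m^-,a^-$, where $a^-<a_k$. Fix a small $\eps>0$. Let $G$ be the graph of the same family with $\lambda=\lambda^-/(1-\eps)$. We obtain $G^-$ from $G$ by \emph{thinning}, that is, by deleting each long edge independently with probability $\eps$.

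Let $G_1,G_2$ be two more independent graphs, with edge probabilities $\eps q_{uv}$. Then $G\cup G_1\cup G_2$ is contained in a graph $G^+$ of the same family with $\lambda^+=(1+2\eps)\lambda$. The processes $A^-(t)\subseteq A(t)\subseteq A^+(t)$ on $G^-,G,G^+$ start from the same set. Symbols without a sign refer to $G$. We take $\eps$ so small that the parameter $a^+=p\,(\lambda^+)^{k/(k-1)}$ is less than $a_k$. By Lemmas \ref{LLN} and \ref{energy}, for each fixed $t$, whp
\begin{equation}\label{plus}
\Phi(A^+(t))\le\alpha+o(1).
\end{equation}

Put $K=20k\alpha$. For a set $S$ of nodes, let $S^i=\{v:(v,i)\in S\}$. Let $\partial S$ be the set of nodes outside $S$ with at least $k$ neighbors in $S$. A node outside $S$ with at least $k-1$ neighbors in $S$ is called \emph{vulnerable}; the term is from Watts \cite{W}.

\begin{proposition}\label{barrier}
There is $s\in(0,1/2]$ such that, for every sufficiently large integer $L$, there are a time $T$, a $K$-exploration along a legal list $\tilde R$, and sets $S,D\subseteq\tilde R$, all independent of the thinning, with the following properties whp.
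\begin{itemize}
\item[(a)] $\tilde R$ contains $\tilde A(0),\dots,\tilde A(T)$, and its vertex set $R$ has $\Phi(R)\le K-1$.
\item[(b)] $S^i$ has mass $\sigma_i\le\alpha$, and the numbers $d_i=\sigma_i^{k-1}/(k-1)!$ satisfy $d_0d_1\le1+\eps$.
\item[(c)] $\tilde A(T)\subseteq S\cup D$ and $|D|+|\partial S|\le e^{-sL}m$.
\item[(d)] The vulnerable nodes of $\tilde R\setminus(S\cup D)$ induce components with fewer than $L$ nodes.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma~\ref{energy}, the nodes that are active up to any fixed time have mass at most $15k\alpha$. Let $\zeta=\inf_tz_t(a)$. If $\zeta=0$, take $s=1/2$, a time $T$ with $z_T<e^{-L}$, and
\[
S=\emptyset,\qquad D=\tilde A(T),\qquad\tilde R=\tilde A(0)\cup\dots\cup\tilde A(T).
\]
From now on let $\zeta>0$. Choose $T_0\le T$ with
\[
\sum_{t\ge T_0}\phi_t\le\zeta/2,\qquad\sum_{t\ge T}\phi_t\le e^{-L},
\]
where $T_0$ does not depend on $L$. Put $T_1=T+r_0L+\ell+1$, where the integers $r_0=r_0(k,L)$ and $\ell=\ell(k,\eps)$ are specified below. Let $O$ and $\tilde R_1$ be the sets of nodes that are active in $G$ at some time up to $T$ and up to $T_1$, respectively. Let $R_1$ be the vertex set of $\tilde R_1$.

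\emph{Step 1: sticky vertices.} For $t<T_0$ put $X_t=A(t)$. For $T_0\le t\le T_1$ let $X_t$ be the set of vertices active at all times in $[T_0,T_1]$ of the same parity as $t$. There are at most $T_0+2$ different sets $X_t$, each of mass at least $\zeta/2$.

Call $u\in R_1$ \emph{sticky} if, for each $t$, it has at least $k$ edges of $G_1$ to $U(X_t\setminus\{u\})\setminus R_1$. Suppose that a sticky vertex $u$ lies in $A^+(t)$, with $t\le T_1$. Then these $k$ neighbors lie in $A^+(t+1)$, and so $u\in A^+(t+2)$.

Given $(G,A(0))$, different vertices are sticky independently. By Lemma~\ref{expl}(d), whp each of the edge counts above has conditional mean at least $\eps(\zeta/2)^{k-1}/(k-1)!-o(1)$. By Poisson approximation and Harris's inequality, each $u\in R_1$ is then sticky with probability at least $2s$, for some $s\in(0,1/2]$ that depends only on $k,\eps,\zeta,T_0$. We can therefore \emph{mark} the vertices independently with probability $2s$, independently of $(G,A(0))$, and couple the marks with $G_1$ so that whp every marked vertex of $R_1$ is sticky.

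\emph{Step 2: construction.} Let $S_0$ consist of the nodes that are active in $G$ at all times in $[T,T_1]$ of their own parity. Let $F_0=\emptyset$. In round $r$, a node of $O\setminus(S_r\cup F_r)$ is \emph{eligible} if it is vulnerable with respect to $S_r$, it has at most $L$ neighbors in $O$, and the other node of its vertex is not in $O$.

Each eligible node tosses a fair coin. A \emph{batch} is a component with exactly $L$ nodes of the graph induced by the eligible nodes showing heads. We obtain $S_{r+1}$ by adding to $S_r$ the set $\partial S_r$ and all batches that contain a marked vertex. We obtain $F_{r+1}$ by adding the other batches to $F_r$. All these sets are given by local rules, so they have masses.

We claim that whp, for $r\le r_0$,
\begin{equation}\label{dom}
\text{each node of $S_r$ is active in $G^+$ at all times in $[T+rL,T_1]$ of its parity.}
\end{equation}
This holds for $r=0$. If it holds for $r$, then the nodes of $\partial S_r$ are active from time $T+rL+1$ on. A marked node of a batch is active from time $T$ on, by Step 1. Every node of that batch has $k-1$ neighbors in $S_r$. So a node at distance $j<L$ in the batch from the marked one is active from time $T+rL+j$ on. This proves \eqref{dom}. By \eqref{plus}, each $S_r^i$ has mass at most $\alpha$.

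\emph{Step 3: choice of a round.} A vertex occurs in at most one batch, and its mark is inspected only then. So $F_r$ has mass at most $K(1-2s)^L\le Ke^{-2sL}$.

Let $Q_r$ be the union of the connected sets of $L$ eligible nodes in round $r$. Each node of $Q_r$ is in a batch in that round with conditional probability at least $2^{-L-L^2}$. Thus the masses of $Q_0,\dots,Q_{r_0-1}$ sum to at most $K2^{L+L^2}$. The masses of $\partial S_0,\dots,\partial S_{r_0-1}$ sum to at most $2\alpha$. Taking $r_0$ large, we find $r<r_0$ for which $Q_r$ and $\partial S_r$ both have mass at most $e^{-L}$.

Put $S=S_r$. The list $\tilde R$ consists of $\tilde R_1$ in order of first activation, followed by the remaining nodes of $S$ in order of addition. It is legal, and (a) holds. Let $D$ be the union of
\[
F_r,\qquad Q_r,\qquad\tilde R_1\setminus O,\qquad\tilde A(T)\setminus S_0,
\]
together with the nodes of $O$ that have more than $L$ neighbors in $O$ or whose vertex has both nodes in $O$. The third and fourth sets have mass at most $e^{-L}$ by the choice of $T$. The last group has mass at most $C3^{-L}$ by Lemmas \ref{expl}(b) and \ref{double}. This gives (c) for large $L$. A vulnerable node of $\tilde R\setminus(S\cup D)$ is eligible and is not in $Q_r$, which gives (d).

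\emph{Step 4: the bound on $d_0d_1$.} Suppose $d_0d_1>1+\eps$. Since $d_i\le\alpha^{k-1}/(k-1)!=k$, we have $d_0>1/k$ and $\sigma_0>2/3$. Let $Y_1$ be the set of $v\notin R$ for which some $u\in S^0$ has $uv\in G_2$ and $v\in U(S^0\setminus\{u\})$. For $j\ge1$, let $Y_{j+1}$ be the set of vertices of
\[
U(S^{j\bmod2})\setminus(R\cup Y_1\cup\dots\cup Y_j)
\]
that have a long edge of $G$ to $Y_j$. Let $t_1\in\{T+r_0L,T+r_0L+1\}$ be even. By \eqref{dom}, $Y_j\subseteq A^+(t_1+j)$ for $j\le\ell$. In particular these sets have bounded potential.

The edges that define each $Y_j$ have not been inspected before, so vertices join it independently given the past. Each $v$ has $\sum_{u\in Y_j}q_{uv}=O(\omega)$. Each $u$ has total weight $O(\omega)$ to the excluded vertices. Lemma~\ref{expl}(d) and Chebyshev's inequality now give, whp,
\[
|Y_1|\ge(\eps d_0\sigma_0-o(1))m,\qquad|Y_{j+1}|\ge(d_{j\bmod2}-o(1))|Y_j|.
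\]
Hence $|Y_{2j+1}|\ge(1+\eps)^j\eps m/(2k)$. Choose $\ell=2j+1$ so that this exceeds $2\alpha m$. This contradicts \eqref{plus}, and (b) follows.
\end{proof}

\subsection{Avalanches in a thinned graph}

\begin{lemma}\label{dilute}
Let $H$ be a graph with maximum degree at most $L$ and no cycle of length at most $L$. Let $Y\subseteq V(H)$ induce components with fewer than $L$ vertices. Let $j\ge1$ be an integer and $\eta>0$, and suppose that
\[
e(X)\le(1+\eta)|X|+j\qquad\text{whenever }|X|\le4jL^2.
\]
Delete each edge independently with probability $\eps$. Starting from a given set $J$ with $|J|\le j$, run monotone bootstrap percolation with threshold $1$ on $Y$ and threshold $2$ elsewhere. The probability that more than $4jL^2$ vertices become active is at most $(2L^3)^{6j}e^{-\eps j/\eta}$.
\end{lemma}

\begin{proof}
Activate the vertices one at a time. Call an activated vertex outside $J\cup Y$ a \emph{gate}. Record two earlier neighbors responsible for each gate, and one for each activated vertex of $Y\setminus J$. Call the gates and the vertices of $J$ \emph{terminals}. Every other active vertex lies in a component of $H[Y]$ adjacent to an earlier terminal. So each terminal accounts for at most $L^2$ active vertices, and if more than $4jL^2$ become active there are at least $3j$ gates.

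From each of the first $3j$ gates, follow the recorded edges back until a terminal is reached. We obtain $6j$ distinct paths with interiors in $Y$. Their union $F$ has $x\le4jL^2$ vertices. Counting recorded edges, we see that $F$ has at least $x+3j-|J|\ge x+2j$ edges. The hypothesis gives $x\ge j/\eta$. Thus any possible $F$ survives the deletion with probability at most $e^{-\eps j/\eta}$.

The components of $H[Y]$ are trees, so at most $L^3$ paths with interior in $Y$ start at a given vertex. We can encode $F$ by a search from $J$, which records the paths used at each of the at most $4j$ terminals in order of discovery. So there are at most $\binom{4jL^3}{6j}\le(2L^3)^{6j}$ possibilities.
\end{proof}

\subsection{The subcritical case}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Use the notation of Section~\ref{sbar}. Choose $\tau\in(0,1/2)$, depending only on $k$ and $\eps$, such that Proposition~\ref{barrier}(b) implies
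\begin{equation}\label{dprime}
d_0'd_1'\le1-\eps,\qquad\text{where }d_i'=(1-\eps)\frac{(\sigma_i+\tau)^{k-1}}{(k-1)!}.
\end{equation}
Choose $\beta\in(0,\eps)$ with $C\sqrt\beta<\tau/2$, where $C$ is as in Lemma~\ref{expl}(a). Now apply Proposition~\ref{barrier} with $L$ large. Below, $\delta_L$ denotes quantities that do not depend on $n$ and tend to $0$ as $L\to\infty$.

List the nodes outside $S$ that are active in $G^-$ at some time $t\ge T$, in order of the first such time. Let $Z$ consist of the first $\lfloor\beta m\rfloor$ of them, or all of them if there are fewer. Each $z\in Z\setminus D$ has $k$ neighbors in $\tilde G^-$ that belong to $S$ or precede $z$ in $Z$. Fix $k$ such neighbors and call them its \emph{supports}.

Appending $Z\setminus\tilde R$ to $\tilde R$ gives a legal list. We extend the exploration along it, regarding the thinning variables as auxiliary randomness. By Lemma~\ref{expl}(a), whp the explored part of $Z$ has potential at most $\tau/2+o(1)$. In particular the bound $K$ does not interrupt the exploration. We shall prove that
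\begin{equation}\label{goal}
\PP(|Z|\le\delta_Lm)\ge1-\delta_L-o(1).
\end{equation}

Lemma~\ref{expl}(b) and Markov's inequality give two facts, with probability $1-\delta_L-o(1)$, for both the original and the extended exploration; here we use $e^s<2$. At most $e^{-sL}m$ non-exceptional vertices have more than $L$ non-exceptional explored neighbors. And every explored set $X$ satisfies
\begin{equation}\label{degs}
\sum_{v\in X}(1+\deg v)\le(L+1)|X|+2e^{-sL}m,
\end{equation}
with degrees taken in the explored graph. Let $Z^*$ consist of the listed nodes whose vertices are exceptional or doubled in the extended exploration, together with their listed neighbors. By Lemmas \ref{expl}(b) and \ref{double}, whp $|Z^*|=o(m)$.

\emph{Old nodes.} In this paragraph ``exceptional'' and ``doubled'' refer to the original exploration. Let $D'$ consist of $D$, of $\partial S\cap\tilde R$, and of the nodes of $\tilde R$ whose vertices are exceptional, are doubled, have degree above $L$ in $G[R^\circ]$, or lie on a cycle of length at most $L$ in $G[R^\circ]$. Let $H$ be the graph induced by $\tilde G$ on $\tilde R\setminus(S\cup D')$. It is isomorphic to a subgraph of $G[R^\circ]$, so all its edges are long. Let $Y$ be its set of vulnerable nodes, and let $J$ be its set of nodes with a neighbor in $D'$. These objects are independent of the thinning.

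Put $j=\lceil e^{-sL/2}m\rceil$. By Proposition~\ref{barrier}(c) and \eqref{degs}, $|D'|+|J|\le j/2$ for large $L$. By Proposition~\ref{barrier}(d) and Lemma~\ref{expl}(c) with $\gamma=5L^2e^{-sL/2}$, the hypotheses of Lemma~\ref{dilute} hold with $\eta=C/(sL)$. For large $L$ the bound in that lemma is at most $e^{-j}$. There are only $e^{o(m)}$ ways to add $o(m)$ nodes of $H$ to $J$. So whp the process of Lemma~\ref{dilute}, started from $J\cup(Z^*\cap V(H))$, activates at most $4jL^2$ nodes.

We claim that it activates all of $Z\cap V(H)$. Let $z\in Z\cap V(H)$, $z\notin J\cup Z^*$. Suppose that a support $y$ of $z$ lies outside $\tilde R$. Then $y$ has $k+1$ neighbors before it in the extended list, namely its own supports and $z$. So the vertex of $y$ is exceptional or doubled, contrary to $z\notin Z^*$. Hence all supports of $z$ lie in $\tilde R$, and since $z\notin J$ they lie in $S\cup V(H)$. At least one of them is outside $S$, and at least two are if $z\notin Y$. The claim follows by induction along $Z$. Therefore
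\begin{equation}\label{old}
|Z\cap\tilde R|\le4jL^2+j.
\end{equation}

\emph{New nodes.} Let $Z_i$ be the set of nodes of $Z\setminus\tilde R$ of parity $i$. By \eqref{degs}, \eqref{old} and Proposition~\ref{barrier}(c), at most $\delta_Lm$ of these nodes lie in $Z^*\cup\partial S$ or have a neighbor in $Z\cap\tilde R$.

Let $z\in Z_{1-i}$ be any other node. Its supports lie in $S\cup Z_i$, they are joined to it by long edges, and the last of them, $u$, lies in $Z_i$. Let $X_u$ be the vertex set of the nodes of parity $i$ that lie in $S$ or precede $u$ in $Z$. When the vertex of $u$ was explored, it had a long edge of $G^-$ to the vertex of $z$, which was then an unexplored member of $U(X_u)$.

Count all edges of this kind as the exploration proceeds, now revealing the thinning variable of an edge only together with that edge. We have $\Phi(X_u)\le\sigma_i+\tau/2+o(1)$. So by Lemma~\ref{expl}(d), whp the count at every $u\in Z_i$ is, given the past, a sum of independent indicators with mean at most $d_i'$. Stop the count if this bound on the mean fails. The centered counts then form a martingale with variance $O(m)$. Consequently, whp,
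\[
|Z_{1-i}|\le d_i'|Z_i|+\delta_Lm+o(m)\qquad(i=0,1).
\]
By \eqref{dprime}, $|Z_0|+|Z_1|\le C\delta_Lm/\eps$. Together with \eqref{old}, this proves \eqref{goal}.

For large $L$, the event in \eqref{goal} implies $|Z|<\lfloor\beta m\rfloor$. Then the list was not truncated, and $\tilde A^-(t)\subseteq S\cup Z$ for all $t\ge T$. For $t\le T$ we have $\tilde A^-(t)\subseteq\tilde A(t)\subseteq\tilde R$. So at most $2Km$ vertices are ever active in $G^-$. Moreover, since $m\le(1-\eps)m^-$, for all $t$,
\[
|A^-(t)|\le(\alpha+\beta+o(1))m\le\alpha m^-.
\]
These conclusions do not involve $L$, so they hold whp.
\end{proof}

\section{Comparison with the mean-field approximation}\label{s5}

For $3\le k\le5$ and large $\lambda$, the mean-field critical probability in \cite{JKRS} is the unique solution in $(0,1)$ of
\[
x=\PP\bigl(\Po(\lambda x)+\mathrm{Bin}(5,x)\ge k\bigr).
\]
At $x=a\omega^k$ the right side is asymptotic to $\omega^ka^k/k!$. So this solution is asymptotic to $\alpha_k\lambda^{-k/(k-1)}$. In other words, the approximation replaces \eqref{MFineq} by an equality.

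\begin{theorem}\label{const}
For every $k\ge3$,
\[
\bigl((k-1)!\bigr)^{1/(k-1)}\le a_k<\alpha_k.
\]
Moreover $1.95\le a_3\le2.3$, and $(a_k/\alpha_k)^{k^2}\to1/2$ as $k\to\infty$.
\end{theorem}

\begin{proof}
We work on the trees, where the mass of an event is defined as in \eqref{zt}. The vertices of type $0$ with at least $k$ children of type $1$ have mass
\[
\psi=a\,\PP\bigl(\Po(a^{k-1}/(k-1)!)\ge k\bigr).
\]
They are active at time $2$, as are the vertices whose parents all have type $1$. No others are. Thus
\begin{equation}\label{z2}
z_1=a^k/k!,\qquad z_2=\psi+z_1^k/k!.
\end{equation}
By Lemma~\ref{energy}, $z_2(a)>\alpha$ implies $a_k\le a$. Since $z_2(\alpha)>\alpha$ and $z_2$ is continuous, $a_k<\alpha$.

For lower bounds we need three observations. First, a vertex of positive type is activated for the first time by its $k$ parents. Indeed, an earliest counterexample would need an active child, which would be an earlier counterexample.

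Second, each vertex is active only at times of the parity of its first activation. Up to the first violation, adjacent vertices that have both been active have opposite parities, by the first observation. So the violating vertex would have had no active neighbor.

Third, a vertex of type $0$ can be reactivated for the first time only by children of type $1$, again by the first observation.

Let $e_t$ and $o_t$ be the masses of the vertices that are active at some even time, respectively some odd time, in $[1,t]$. Until the root is first activated, its branches evolve on their own. So \eqref{branch} and the three observations give
\[
e_{t+1}\le\psi+o_t^k/k!,\qquad o_{t+1}\le(a^k+e_t^k)/k!.
\]
By induction, $z_t(a)$ is bounded, and hence $a_k\ge a$, whenever there are $x,y>0$ with
\begin{equation}\label{crit}
x\ge\psi+y^k/k!,\qquad y\ge(a^k+x^k)/k!.
\end{equation}

For $a=x=y=((k-1)!)^{1/(k-1)}$ we have $a^k/k!=a/k$ and $\psi\le a/2$, so \eqref{crit} holds. For $k=3$ and $a=1.95$ we have $\psi<0.58$, and \eqref{crit} holds with $x=1.15$ and $y=1.5$. For $k=3$ and $a=2.3$ we have $\psi>1.13$ and $z_1^3/6>1.38$, so $z_2>\sqrt6$.

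Finally, let $a=\alpha\theta^{1/k^2}$ with $\theta\in(0,1)$ fixed, and let $k\to\infty$. Then $a^{k-1}/(k-1)!=k+O(1)$, so $\psi/\alpha\to1/2$. Also $z_1=\alpha\theta^{1/k}$ and $z_1^k/k!=\alpha\theta$. If $\theta>1/2$, then $z_2>\alpha$ for large $k$. If $\theta<1/2$, take $x=(3/4+\theta/2)\alpha$ and $y=z_1+x^k/k!$. Then $y^k/k!=(\theta+o(1))\alpha$, and \eqref{crit} holds for large $k$.
\end{proof}

\section{Oscillation of the density}\label{s6}

In this section $k=3$, $G=\GN$, and $\lambda\ge0$ and $p$ are fixed. By \eqref{GO}, the process on a finite graph eventually has period at most two. So $\lim_t\hat\rho_{2t}$ and $\lim_t\hat\rho_{2t+1}$ exist. Conjecture~1 of \cite{JKRS} asserts that, for all $\lambda\ge0$ and $0<p<1$, they converge in probability to a common constant as $N\to\infty$. Local oscillations are exhibited there, but they are expected to cancel.

\begin{theorem}\label{osc}
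For every $\lambda\ge0$ and all sufficiently small $p$, the limits $\lim_t\hat\rho_{2t}$ and $\lim_t\hat\rho_{2t+1}$ converge in probability, as $N\to\infty$, to constants $\rho_{\rm ev}(\lambda,p)$ and $\rho_{\rm od}(\lambda,p)$. There is a set $\Lambda\subset(0,\infty)$ with no finite accumulation point such that, for each $\lambda\in[0,\infty)\setminus\Lambda$, there is $\kappa>0$ with
\[
|\rho_{\rm ev}(\lambda,p)-\rho_{\rm od}(\lambda,p)|\ge\kappa p^{24}
\]
for all sufficiently small $p>0$. In particular, the conjecture is false.
\end{theorem}

\begin{proof}
All activity takes place inside the final set of the monotone process with threshold $3$. Let $W(v)$ be the component of $v$ in that set, or the empty set if $v$ is not in it. We first show that for small $p$ and fixed $j$,
\begin{equation}\label{tail}
\PP(|W(v)|\ge j)\le2(Cp^{1/12})^j+o(1),\qquad C=C(\lambda).
\end{equation}

Call a connected set $W$ \emph{spanned} if $e(W)\ge3|W\setminus A(0)|$. If the monotone process adds vertices one at a time, then all its components are spanned at all stages. Given a spanned set with $j$ vertices, choose a spanning tree that contains a spanning forest of its short edges. Let $g$ be the number of long edges in the set that are not in this tree. A connected graph with $x$ vertices and maximum degree at most $4$ has at most $\frac52(x-1)$ edges. Hence $e(W)\le\frac52j+g$, and so either $|W\cap A(0)|\ge j/12$ or $g\ge j/4$.

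The expected number of trees with $j$ vertices containing $v$ is at most $C^j$. For $j\le\sqrt N$, it follows that $v$ lies in a spanned set of size $j$ with probability at most $(Cp^{1/12})^j+(CN^{-1/8})^j$, because $q_*=O(1/N)$.

To exclude larger components we argue as Aizenman and Lebowitz \cite{AL}. Whp all degrees are $O(\ln N)$, so each added vertex multiplies the largest component size by $O(\ln N)$. A component larger than $\sqrt N$ would therefore produce a spanned set of size between $N^{1/4}$ and $N^{1/2}$. By a union bound, whp there is none. This proves \eqref{tail}.

If $|W(v)|<j$, the trajectory of $v$ is the same as for the process restricted to the ball of radius $j$ around $v$. The balls around two random vertices converge to independent balls in the following graph. Start with $\mathbb Z^2$, attach $\Po(\lambda)$ long edges to each vertex, each leading to a new copy of $\mathbb Z^2$, and repeat in the new copies. Chebyshev's inequality and \eqref{tail} now give the existence of $\rho_{\rm ev}$ and $\rho_{\rm od}$.

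Consider the ball of radius $300$ in this limiting graph, and let $b$ be its size. For an initial set $S$ in the ball, let $f(S)\in\{-1,0,1\}$ be the final state of the center at even times minus its final state at odd times. By \eqref{tail},
\[
\rho_{\rm ev}-\rho_{\rm od}=\E f+O(p^{25}).
\]
Given the ball, the mean of $f$ is a polynomial in $p$ whose $i$th derivative is at most $(2b)^i$ in absolute value on $[0,1]$. All exponential moments of $b$ are finite, for every $\lambda$, since the ball is dominated by finitely many generations of a branching process with offspring law $4+\Po(\lambda)$. Therefore
\[
\rho_{\rm ev}-\rho_{\rm od}=\sum_{i=0}^{24}c_i(\lambda)p^i+O(p^{25}).
\]
Each possible ball has probability proportional to $\lambda^he^{-\lambda b'}$, for some integers $h,b'\le b$. The same moment bound thus shows that each $c_i$ extends to an entire function of $\lambda$. It is enough to prove that $c_{24}(0)\ne0$, for then we can take $\Lambda$ to be the set of positive zeros of $c_{24}$.

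For $\lambda=0$ the ball is an $\ell_1$-ball in $\mathbb Z^2$. No outside vertex has three neighbors in it, so the restricted process agrees with the process on $\mathbb Z^2$. We have
\[
c_{24}(0)=\sum_{|S|=24}\ \sum_{S'\subseteq S}(-1)^{24-|S'|}f(S').
\]
The eight symmetries of the square act on the pairs $(S',S)$ and preserve the summand. Orbits with more than one element have even size. So modulo $2$ only the pairs with $S'$ and $S$ both symmetric matter. By Lemma~\ref{sym} in the Appendix, exactly one of these has $f(S')\ne0$. Hence $c_{24}(0)$ is odd.
\end{proof}

\section{Discussion and Conclusions}

For $k\ge3$ and $\lambda\to\infty$, the non-monotone process has a sharp phase transition. The mean-field approximation predicts its scale correctly but not its constant. For $k=3$, the ratio of the true threshold to the mean-field one tends to a number between $0.79$ and $0.94$. By Lemma~\ref{expand}, the transition is a jump already for large fixed $\lambda$: whp the density cannot settle in $[\delta,1-\delta)$.

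Several questions remain. Theorem~\ref{main} locates the threshold only asymptotically in $\lambda$, and we have no closed formula for $a_k$. We have not determined whether activity dies out for all $a<a_k$. An interval of values of $a$ with sparse but persistent activity would be a natural model of the background activity discussed in \cite{JKRS}. Finally, Theorem~\ref{osc} concerns only small $p$. It shows that Conjectures 2 and 3 of \cite{JKRS}, which refer to a single limiting density, should be formulated separately for even and odd times. We have not studied them in that form.

\section{Appendix. Symmetric configurations}

Consider \eqref{rule} with $k=3$ on $\mathbb Z^2$. A \emph{symmetric} set is one invariant under the eight symmetries of the square about the origin. It is determined by its sites $(i,j)$ with $i\ge j\ge0$, which we write as $ij$ when convenient. We say ``on'' and ``off'' for active and inactive.

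\begin{lemma}\label{sym}
There is exactly one symmetric initial set with at most $24$ vertices for which the origin changes state infinitely often. It is given by $\{11,20,22,32,33\}$ and has $24$ vertices.
\end{lemma}

\begin{proof}
Call $(i,j)$ \emph{generic} if $i>j>0$. Give weight $2$ to generic sites, weight $0$ to the origin, and weight $1$ to the other sites. A symmetric set of weight $w$ has $4w$ vertices besides the origin. Note that a diagonal site $(i,i)$, $i\ge1$, takes the majority state of $(i,i)$, $(i,i-1)$ and $(i+1,i)$.

Suppose that the origin oscillates in the final cycle of period two. An oscillating vertex has at most one neighbor on when it is on, and at least three when it is off. So two of its neighbors that always agree must oscillate in the opposite phase. By symmetry, $10$, $11$ and $21$ oscillate. Since $21$ has neighbors $11,20,22,31$, we conclude that in the final cycle
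\begin{equation}\label{need}
\text{whenever $21$ is off, at least one of $22$ and $31$ is on.}
\end{equation}

\emph{Outer sites.} Call $00,10,11,20,21$ \emph{inner} and the remaining sites \emph{outer}. For a set $X$ of outer sites, let $\Psi(X)$ be the set of outer sites that are on after one step if $X$ and all inner sites are on. The iterates of $\Psi$ bound the outer part of the true process from above.

Call $X$ \emph{harmless} if it has no generic site or is contained in $Q=\{22,30,31\}$. The map $\Psi$ preserves each of these two conditions. If the outer part is eventually harmless, then $22$ and $31$ turn off when $21$ is off and cannot turn on again. This contradicts \eqref{need}.

Let $X$ have weight at most $4$, and suppose that $\Psi(X)$ contains a generic site. The closed neighborhood of that site consists of five different sites. Either the site is $31$, which can use the inner site $21$, or it uses three sites of $X$, two of which have weight $1$. This leaves two cases.
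\begin{itemize}
\item[(A)] $X=\{(i-1,i-1),(i,i),y\}$, where $i\ge3$ and $y$ is one of $(i,i-1)$, $(i+1,i-1)$, $(i,i-2)$.
\item[(B)] $X$ contains two of $30,31,32,41$.
\end{itemize}
In case (A) with $y=(i,i-1)$, the set $X$ is a $2\times2$ block and $\Psi(X)=X$. For $i\ge4$ this contradicts \eqref{need}. For the other choices of $y$ and $i\ge4$, we get $\Psi(X)=\{(i,i-1)\}$, so $\Psi^2(X)$ is harmless. For the other choices of $y$ and $i=3$, we get $\Psi(X)\subseteq\{22,30,32\}$ and $\Psi^2(X)\subseteq\{22,31\}$.

In case (B), inspection of the six pairs shows that $\Psi(X)\subseteq Q$, with two exceptions. If $X\supseteq\{30,41\}$, then $\Psi(X)\subseteq Q\cup\{40\}$ and $\Psi^2(X)\subseteq Q$. If $X=\{30,32,33\}$, then $\Psi(X)=\{22,31,33\}$, which was treated under (A).

We conclude that the outer part of the initial set has weight at least $4$, with equality only for the block $\{22,32,33\}$.

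\emph{Inner sites.} A cycle whose vertices all have the same state is frozen. Each of $\{10,11\}$ and $\{11,20,21\}$ represents a cycle through $11$. So neither set is ever entirely on or entirely off.

If the inner weight is at most $1$, the inner part must therefore be $\{11\}$ or $\{00,11\}$. In the first case, $10$ and $11$ are off at time $1$. In the second case the total weight is at most $5$, so the outer part is the block, and then $11,20,21$ are off at time $1$. Both are impossible.

Hence the inner weight is $2$, the outer part is the block, and the origin is off. The inner part is $\{10,20\}$ or $\{11,20\}$. In the first case, $10$ and $11$ are off at time $1$. In the second case, the outer part never changes, and the inner part evolves as
\[
\{11,20\}\to\{10,21\}\to\{00,11,20\}\to\{10,21\}\to\cdots.\qedhere
\]
\end{proof}

\end{document}
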